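# Universal Approximation on Neural Fields via Anchor Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

NF-Nets process neural fields by numerical integration, and their main theoretical guarantee is that they approximate every Lipschitz map between classes of fields of bounded variation. We give a short, self-contained proof. The network measures the $L^1$ distance from its input to finitely many anchors, turns these distances into a partition of unity with two ReLU layers, and averages the target values at the anchors. Every step is computed exactly, so no finite-dimensional approximation theorem is needed. On classes of bounded variation the error bound is uniform.

**Keywords:** Neural fields, universal approximation, partitions of unity

## 1. Introduction

A neural field (NF) represents a signal as a function on a continuous domain, so learning on NFs means approximating maps between function spaces. The paper *Discretization Invariant Learning on Neural Fields*, cited below as [NF22] and expanded in Wang and Golland (2023), introduces NF-Nets for this purpose. Its main theorem states that they approximate Lipschitz maps in mean with respect to a finite measure.

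However, the proof is long. It samples the input, transfers the map and the measure to $\mathbb R^N$, covers graphs with rectangles, approximates their indicators, and returns to function space through a choice function. The shorter arguments that we know from operator learning also have two stages: they build a finite-dimensional surrogate for the target, then approximate the surrogate using a density theorem.

In this paper we remove the second stage by choosing a surrogate that is already an NF-Net. An $L^1$ distance is a ReLU layer followed by an integral, and a partition of unity can be normalized by telescoping instead of division. The ingredients are classical and are credited in Appendix A. Our contribution is to combine them into an exact network, whose error follows from one triangle inequality.

## 2. Principles of the Approximation

In this section we fix the admissible layers, state the theorem, and explain how it contains the statements of [NF22].

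### 2.1. Preliminaries

Let $\Omega$ be a measurable subset of a compact metric space with a finite Borel measure $\mu$, and let $\mathcal F_c=L^2(\Omega,\mathbb R^c)$. We write $|\cdot|$ for the $\ell^1$ norm of a vector. As in [NF22, Appendix C.1], errors and Lipschitz constants are measured in the norm
$$\|f\|=\int_\Omega|f(x)|\,d\mu(x).$$
For vector outputs, $\|\cdot\|$ means $|\cdot|$. Let $\sigma(t)=\max(t,0)$.

**Definition 1 (ReLU NF-Net)** *A ReLU NF-Net is a finite directed acyclic graph of the following layers: affine combinations of channels or vector entries, pointwise $\sigma$, integration of a channel over $\Omega$ (global pooling), and multiplication of a scalar by a fixed field.*

These layers are all available in [NF22, Appendix D], so a ReLU NF-Net is an NF-Net. The definition in [NF22] admits any bounded continuous map as a layer. We make no use of that freedom.

### 2.2. Universal Approximation

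**Definition 2 (Uniformly bounded variation)** *Let the domain and the discrepancy $D$ be any of the three kinds in [NF22], recalled in Appendix B. A set $\mathcal G\subseteq\mathcal F_c$ has uniformly bounded variation if it is bounded in $\|\cdot\|$ and there is $V^*>0$ such that every channel $h$ of every $f\in\mathcal G$ satisfies the Koksma–Hlawka inequality*
$$\Big|\frac1N\sum_{j=1}^N h(x_j)-\int_\Omega h\,d\mu\Big|\le V^*D(X)\tag{1}$$
*for every point set $X=\{x_1,\dots,x_N\}$.*

The classes in [NF22] have both properties; see its Definition 7 and equation (10), and Appendix B below. We prove the following theorem in Appendix C.1.

**Theorem 3 (Universal Approximators)** *Let $\mathcal G\subseteq\mathcal F_c$ be nonempty, let $Y$ be $\mathcal F_m$ or $\mathbb R^m$, and let $\mathcal R:\mathcal G\to Y$ be Lipschitz with bounded range. Let $\epsilon>0$.*

*(a) For every finite Borel measure $\nu$ on $\mathcal G$, some ReLU NF-Net $\mathcal T$ satisfies*
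$$\int_{\mathcal G}\|\mathcal R[f]-\mathcal T[f]\|\,\nu(df)<\epsilon.$$

*(b) If $\mathcal G$ has uniformly bounded variation, some ReLU NF-Net $\mathcal T$ satisfies*
$$\sup_{f\in\mathcal G}\|\mathcal R[f]-\mathcal T[f]\|<\epsilon.$$

**Remark 4** In [NF22] the set $\mathcal G$ is bounded, so the range of $\mathcal R$ is automatically bounded. Part (b) with tolerance $\epsilon/(1+\nu(\mathcal G))$ gives the integral bound for a finite measure $\nu$ on *any* σ-algebra. This includes the σ-algebra of [NF22], which is generated by finitely many point evaluations. If the error is not measurable, the bound holds for its upper integral.

We therefore obtain Theorem 5 of [NF22] in its precise form, Theorem 14, together with its vector-valued and multi-channel Corollaries 15, 18 and 19. Maps from vectors to NFs are treated in Corollary 9 below.

## 3. Design and Implementation of the Network

Fix a scale $\delta>0$ and *anchors* $f_1,\dots,f_n\in\mathcal G$. On input $f$, the network performs three steps.

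**Distances.** For $k=1,\dots,n$, compute
$$d_k=\int_\Omega|f(x)-f_k(x)|\,d\mu(x).\tag{2}$$

**Weights.** With $r_0=1$, compute
$$r_k=\sigma\Big(1-\sum_{i\le k}\sigma(2-d_i/\delta)\Big),\qquad \lambda_k=r_{k-1}-r_k.\tag{3}$$

**Output.** Return
$$\mathcal T[f]=\sum_{k=1}^n\lambda_k\,\mathcal R[f_k].\tag{4}$$

In (3) the anchors share one unit of weight. Anchor $k$ asks for $\sigma(2-d_k/\delta)$, receives as much of it as is still available, and leaves $r_k$ for the others.

This is a ReLU NF-Net. Since $|t|=\sigma(t)+\sigma(-t)$, step (2) subtracts fixed fields, applies one ReLU layer, sums channels and pools. Step (3) consists of two ReLU layers of width $n$. Step (4) is linear in $\lambda$, with the fixed fields or vectors $\mathcal R[f_k]$ as its parameters.

## 4. Comparison of Proofs

Table 1 compares our argument with the original and with the closest universality proofs for operators. The shortest earlier proof that we know of a comparable statement is that of Krylov and Penkin (2026).

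**Table 1:** Main steps of each proof.

| Proof | Building a surrogate | Turning it into a network |
|---|---|---|
| [NF22] | Sampling, choice function, induced measure | Rectangle covers, products of ramps, two sign cases |
| Lanthaler et al. (2023) | Mollification, encoder–decoder reduction | Finite-dimensional universality for encoder and decoder |
| Zappala (2024) | Schauder projections of input and output | Finite-dimensional universality |
| Krylov and Penkin (2026) | Orthogonal projection, two partitions of unity | Stone–Weierstrass theorem |
| This paper | One partition of unity | Already a network |

The three middle proofs assume a compact input set. Under that assumption, our whole argument is Lemma 7 and inequality (6). The same two steps, with bounded convergence, prove part (a). Lemmas 6 and 8 serve only to extract a finite set of anchors from hypothesis (1).

We also avoid two steps of [NF22] that need repair. Its Lemma 11 applies a quadrature bound to $|f-g|$, although $f-g$ need not belong to $\mathcal G$. Its Lemma 12 treats the induced measure on $\mathbb R^N$ as absolutely continuous, which fails when $\nu$ is a point mass.

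## References

[NF22] *Discretization Invariant Learning on Neural Fields.* Extended abstract, 2022.

L. Brandolini, L. Colzani, G. Gigante, and G. Travaglini. On the Koksma–Hlawka inequality. *Journal of Complexity*, 29(2):158–172, 2013.

N. G. de Bruijn and K. A. Post. A remark on uniformly distributed sequences and Riemann integrability. *Indagationes Mathematicae*, 30:149–150, 1968.

Y.-K. Chan. *Foundations of Constructive Probability Theory.* arXiv:1906.01803, 2019.

T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Transactions on Neural Networks*, 6(4):911–917, 1995.

A. Krylov and M. Penkin. Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities. arXiv:2602.03290, 2026.

S. Lanthaler, Z. Li, and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.

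R. Liu and J. Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.

A. B. Owen and D. Rudolf. A strong law of large numbers for scrambled net integration. arXiv:2002.07859, 2020.

J. Schauder. Der Fixpunktsatz in Funktionalräumen. *Studia Mathematica*, 2:171–180, 1930.

C. Wang and P. Golland. Discretization invariant networks for learning maps between neural fields. *Transactions on Machine Learning Research*, 2023. arXiv:2206.01178.

E. Zappala. Leray–Schauder mappings for operator learning. arXiv:2410.01746, 2024.

## Appendix

Earlier work is credited in Appendix A, and the discrepancies are recalled in Appendix B. Appendix C proves Theorem 3 and two corollaries. Appendix D discusses the scope of the results.

## Appendix A. Related Work

**Approximation of operators.** Reducing an operator to a finite-dimensional map and then applying a density theorem goes back to Chen and Chen (1995). Lanthaler et al. (2023) showed that a single spatial average supplies enough nonlocality, and our network has that form. The closest construction is that of Zappala (2024), who also encodes an input by its distances to a finite net and evaluates them by quadrature. There the weights are normalized by division, and a further network approximates the reduced map.

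**Partitions of unity.** Averaging over nearby points of a finite net is the idea of the Schauder projection (Schauder, 1930), and inequality (6) is its standard error estimate. Liu and Shen (2026, Lemma 3.5) give a recent use. Normalization by telescoping is also known: Chan (2019, Section 3.2) uses differences of running maxima of distance cutoffs. We use truncated sums because they take only two ReLU layers.

**Variation and compactness.** Compactness of classes of bounded variation is classical, in the theorems of Helly and Rellich. Lemma 8 derives what we need directly from (1) by comparing upper and lower Darboux sums. Related links between equidistribution, variation and Riemann integrability appear in de Bruijn and Post (1968) and Owen and Rudolf (2020). Lemma 6 is the usual count of boundary cells in stratified sampling.

## Appendix B. Discrepancy and stratified point sets

Sample points lie in a probability space $(S,\mu)$ containing $\Omega$. Fields are extended by zero outside $\Omega$, as in Brandolini et al. (2013). For a finite $X\subset S$, put
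$$\Delta_X(U)=\Big|\frac{\#(X\cap U)}{\#X}-\mu(U)\Big|.$$

**Definition 5 (Discrepancy)** *With $I$ ranging over axis-parallel boxes in $[0,1]^d$, the three settings of [NF22] are as follows.*

1. *Hardy–Krause variation: $S=\Omega=[0,1]^d$ with Lebesgue measure, and $D(X)=\sup_{I\ni0}\Delta_X(I)$.*
2. *Piecewise smooth functions: $S=[0,1]^d$ with Lebesgue measure, $\Omega$ is any Borel subset, and $D(X)=2^d\sup_I\Delta_X(\Omega\cap I)$.*
3. *$W^{d,1}$ functions: $S=\Omega$ is a compact smooth manifold with normalized volume and finitely many smooth charts $\phi_i:[0,1]^d\to S$, and $D(X)=\sup_{i,I}\Delta_X(\phi_i(I))$.*

Remark: [NF22] writes its variation hypothesis as $V(|h|)<V^*$. This gives (1) because $V(h)\le V(|h|)$. Indeed, each of its three variations is a positive combination of integrals $\int|\partial^\alpha u|$, where $u$ is $h$, its restriction to a face, or its product with a nonnegative cutoff in a chart. On the open set $\{u\ne0\}$, replacing $u$ by $|u|$ leaves the integrand unchanged. On $\{u=0\}$, the derivatives of $u$ vanish almost everywhere.

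In the first two settings, take the identity as the only chart. Then in all three there is a constant $B$ such that, for every point set $X$ and every cube $Q\subseteq[0,1]^d$,
$$D(X)\le2^d\sup_{i,I}\Delta_X\big(\Omega\cap\phi_i(I)\big),\qquad \mu(\phi_i(Q))\le B\operatorname{vol}(Q).\tag{5}$$

Given a partition of $S$ into cells $C_1,\dots,C_N$, call $X=\{x_1,\dots,x_N\}$ *stratified* if $x_j\in C_j$ for every $j$.

**Lemma 6 (Stratified point sets)** *For every $\eta>0$ there is a partition of $S$ into finitely many cells of equal measure such that every stratified $X$ has $D(X)\le\eta$.*

**Proof** Say that one set *cuts* another if it contains some but not all of its points. Partition $[0,1]^d$ into $q^d$ equal cubes $Q$. The sets $\Omega$ and $\phi_i(Q)$ generate a partition of $S$ into finitely many pieces, say $L$.

A box $I$ cuts at most $2dq^{d-1}$ cubes, one layer for each face. Any piece cut by $U=\Omega\cap\phi_i(I)$ lies in $\phi_i(Q)$ for one of these cubes. So the pieces cut by $U$ have total measure at most $2dB/q$.

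Since $\mu$ is nonatomic, we can remove cells of measure $1/N$ from each piece for as long as the remainder has measure greater than $1/N$. The union of the remainders has measure at most $L/N$, and this measure is a positive multiple of $1/N$. Split this union into cells of measure $1/N$ too. The cells cut by $U$ now have total measure at most $2dB/q+L/N$.

For stratified $X$, an uncut cell contributes nothing to $\Delta_X(U)$, and a cut cell contributes at most $1/N$. Hence (5) gives $D(X)\le2^d(2dB/q+L/N)$. Choose $q$ large, then $N$ large. ■

## Appendix C. Proofs

### C.1. Proof of Theorem 3 (Universal Approximators)

**Lemma 7 (Weights)** *For any real $d_1,\dots,d_n$, the numbers in (3) satisfy:*

1. *$\lambda_1,\dots,\lambda_n,r_n$ are nonnegative and sum to $1$;*
2. *$\lambda_k=0$ if $d_k\ge2\delta$;*
3. *$r_n=0$ if $d_k\le\delta$ for some $k$.*

**Proof** The summands in (3) are nonnegative, so $1=r_0\ge r_1\ge\dots\ge r_n\ge0$, and the first claim follows by telescoping. If $d_k\ge2\delta$, the $k$th summand vanishes, so $r_k=r_{k-1}$. If $d_k\le\delta$, that summand is at least $1$, so $r_n=0$. ■

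The next lemma is not needed for part (a). A *$\delta$-net* of $\mathcal G$ is a subset that comes within distance $\delta$ of every member of $\mathcal G$. For stratified $X$, let $f_X$ be the step function equal to $f(x_j)$ on $C_j$. Norms involving $f_X$ are taken over $S$.

**Lemma 8 (Finite nets)** *Let $\mathcal G$ have uniformly bounded variation. For the partition of Lemma 6, every $f\in\mathcal G$ and every stratified $X$ satisfy $\|f-f_X\|\le2cV^*\eta$. Consequently $\mathcal G$ has a finite $\delta$-net for every $\delta>0$.*

**Proof** Let $h$ be a channel of $f$. Applying (1) to two stratified sets gives $\frac1N\sum_j\big(h(x_j)-h(x_j')\big)\le2V^*\eta$. The points range independently over their cells, so
$$\frac1N\sum_{j=1}^N\Big(\sup_{C_j}h-\inf_{C_j}h\Big)\le2V^*\eta.$$
The left side is at least $\|h-h_X\|$. Summing over channels proves the first claim.

Now take $2cV^*\eta=\delta/4$ and fix $X$. The functions $f_X$ form a bounded subset of a finite-dimensional space, so finitely many balls of radius $\delta/4$ cover them. The concentric balls of radius $\delta/2$ cover $\mathcal G$. Choose one member of $\mathcal G$ from each ball that meets it. ■

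**Proof of Theorem 3** Let $M>0$ be a Lipschitz constant of $\mathcal R$, and let $\mathcal T$ be the network (2)–(4). By Lemma 7(1),
$$\mathcal R[f]-\mathcal T[f]=\sum_{k=1}^n\lambda_k\big(\mathcal R[f]-\mathcal R[f_k]\big)+r_n\mathcal R[f].$$
By Lemma 7(2), only anchors with $\|f-f_k\|<2\delta$ contribute to the sum. Therefore
$$\|\mathcal R[f]-\mathcal T[f]\|\le2M\delta\,(1-r_n)+r_n\|\mathcal R[f]\|.\tag{6}$$

(a) Choose $\delta$ with $2M\delta\,\nu(\mathcal G)<\epsilon$. Since $L^1(\Omega,\mathbb R^c)$ is separable, $\mathcal G$ contains a dense sequence. Use its first $n$ terms as anchors. Then $r_n$ is a continuous function of $f$ with values in $[0,1]$. By Lemma 7(3), for each $f$ it vanishes once $n$ is large. Bounded convergence gives $\int r_n\|\mathcal R[f]\|\,\nu(df)\to0$, so the integral of (6) is less than $\epsilon$ for large $n$.

(b) Choose $\delta$ with $2M\delta<\epsilon$, and use the $\delta$-net of Lemma 8 as anchors. By Lemma 7(3), $r_n=0$ throughout $\mathcal G$, so (6) bounds the error by $2M\delta$. ■

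Remark (parametric fields): The fixed fields may be drawn from any $L^1$-dense family, such as polynomials when $\Omega\subset\mathbb R^d$. Perturb each $f_k$ and $\mathcal R[f_k]$ by at most $\tau$. Each $d_k$ then changes by at most $\tau$. The weights are bounded and Lipschitz in $(d_1,\dots,d_n)$, so the output changes by $O(\tau)$, uniformly in $f$.

Remark (other discrepancies): Part (b) uses only the existence of finite nets, so it holds for any domain and discrepancy satisfying the conclusion of Lemma 6. It also holds under the abstract assumptions used in the proof in [NF22], namely that point sets of arbitrarily small discrepancy exist and that (1) applies to $|f|$ and $|f-g|$. Sampling then maps $\mathcal G$ to a bounded subset of $\mathbb R^{cN}$ with arbitrarily small additive distortion of distances, which again gives finite nets.

### C.2. Vector Inputs and Discretized Networks

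**Corollary 9 (Maps from vectors to NFs)** *Let $\mathcal R:\mathbb R^p\to\mathcal F_m$ be Lipschitz. Let $\nu$ be a Borel measure, finite on bounded sets, with $\int\|\mathcal R\|\,d\nu<\infty$. For every $\epsilon>0$, some ReLU NF-Net $\mathcal T$ satisfies $\int\|\mathcal R-\mathcal T\|\,d\nu<\epsilon$.*

**Proof** Choose a closed $\ell^1$ ball $K$ with $\int_{K^c}\|\mathcal R\|\,d\nu<\epsilon/2$, and let $K'$ be the concentric ball with radius larger by $2$. Choose $\delta\le1$ with $2M\delta\,\nu(K')<\epsilon/2$.

Use a finite $\delta$-net $z_1,\dots,z_n$ of $K$ as anchors, and replace (2) by $d_k=|z-z_k|$. The derivation of (6) is unchanged. By Lemma 7, $r_n=0$ on $K$ and $r_n=1$ outside $K'$. The error is therefore at most $2M\delta\,1_{K'}+\|\mathcal R\|\,1_{K^c}$, whose integral is less than $\epsilon$. ■

When $\mathcal R$ takes values in a bounded class, this covers every finite Borel measure, as in Theorem 5 of [NF22]. It also covers Lebesgue measure when $\mathcal R$ has compact support, which is what the proof of Corollary 16 in [NF22] assumes.

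Finally, the network needs only finitely many samples of its input. Let $\mathcal T^X$ denote $\mathcal T$ with the integral in (2) replaced by the sample mean over $X$.

**Corollary 10 (Discretized networks)** *In Theorem 3(b), the network and a partition of $S$ can be chosen so that $\mathcal T$ and all the networks $\mathcal T^X$, for stratified $X$, have uniform error less than $\epsilon$.*

**Proof** Put $\delta=\epsilon/(4M)$. Use a $\delta/2$-net as anchors, and take the partition of Lemma 6 with $\eta=\delta/(8cV^*)$. The bound for $\mathcal T$ follows from (6).

The sampled distance is $d_k^X=\|f_X-(f_k)_X\|$, which by Lemma 8 differs from $\|f-f_k\|$ by at most $\delta/2$. Hence some $d_k^X\le\delta$, so the weights sum to $1$. A positive weight requires $d_k^X<2\delta$, and so $\|f-f_k\|<3\delta$. The error is at most $3M\delta<\epsilon$. ■

The discrepancy used here is $\epsilon/(32cMV^*)$. It is comparable to the one in [NF22] and does not depend on the number of anchors.

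## Appendix D. Limitations

**Width.** The depth is fixed, but in part (b) the number of anchors is a covering number of $\mathcal G$ and can be very large. Like the original theorem, ours asserts existence and gives no guarantee about training.

**Infinite measures.** The statement of Corollary 16 in [NF22] omits the compact support used in its proof. Some such condition is necessary for a finite ReLU perceptron with a linear decoder. On $\mathbb R$ such a network is affine for large $z$, so its error against $\mathcal R(z)=\sin(z)\,g$, with $\|g\|>0$, has infinite Lebesgue integral. Corollary 9 assumes only integrability.
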